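# Feature Forecasting Without Smoothness: A Sharp Comparison Principle for Exact-Score Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature caching accelerates diffusion models by predicting network activations from a few earlier evaluations. Its analyses typically assume that the activations are smooth or analytic in time. We ask how much regularity holds without such assumptions. We prove a comparison principle for unguided, exact-score samplers, including the deterministic probability flow ODE. For every data distribution and every square-integrable feature, the mean squared change along the sampler, averaged over the age of the cache in log noise level, is at most twice the corresponding change under forward noising. For posterior expectations, such as the ideal denoiser, the factor is one. Both constants are sharp. It follows that posterior expectations have relative squared Chebyshev truncation error $O(1/M)$ at degree $M$, in every dimension, and this rate is optimal. We also determine the worst-case error of forecasting them along the exact ODE trajectory, averaged over a window of log noise levels. With $K$ evaluations of vanishing but positive tolerance, the minimax relative squared error over all data and dimensions lies between $1/(2K+2)$ and $1/(2K)$. Plain reuse on a randomly shifted schedule attains the upper bound.

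## 1. Introduction

A diffusion sampler calls a large network many times. Caching methods skip most of these calls and estimate the missing features by copying [2, 3], by Taylor extrapolation [4], or by a global Chebyshev fit, as in *Spectrum* by Han et al. [1]. Their experiments use 10 to 14 evaluations for both images and videos, although these data have very different dimensions.

The error analysis of *Spectrum* assumes that each feature channel extends analytically to a Bernstein ellipse. It leaves two questions open. Why should features be predictable from a number of evaluations that does not grow with the dimension? And which forecaster is best when smoothness is not granted in advance?

For the stochastic reverse diffusion, the first question has a known answer when the feature is the ideal denoiser. That feature is a martingale, so its squared increments sum to at most the data variance. Caching, however, is mostly applied to deterministic samplers. There the martingale property is lost, and time derivatives can grow with the dimension.

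We show that the martingale bound survives, with its exact constant, once the age of the cache is averaged. At the cost of a factor two, the comparison extends to arbitrary measurable features, and hence to any layer of any network. The one geometric input is that a posterior covariance matrix is positive semidefinite.

Our contributions, all for unguided sampling, are as follows. **1.** We prove a sharp, distribution-free comparison between feature changes along exact-score samplers and under forward noising. **2.** We show that the worst-case squared Chebyshev error of posterior features is of order $1/M$. **3.** We determine their minimax forecasting error along the exact ODE trajectory, including its leading constant. No Taylor, spectral, nonlinear or adaptive forecaster improves on plain reuse to leading order in the worst case. **4.** We give two extensions: a bound for every individual ODE trajectory of the denoiser on bounded data, and an end-to-end guarantee for learned networks with a Lipschitz head when the sampler injects some noise.

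## 2. Related Work

**Feature caching and forecasting.** FORA [2] and TeaCache [3] reuse features, TaylorSeer [4] extrapolates them locally, and *Spectrum* [1] fits them globally. The accompanying theory starts from temporal regularity, such as analyticity [1] or a bounded total time derivative [5]. We derive regularity from the diffusion itself.

**Regularity of the deterministic sampler.** Gatmiry, Chen and Salim [6] bound time derivatives of the score along the ODE in terms of the ratio of data radius to noise level. Stéphanovitch [7] obtains dimension-free constants under structural assumptions on the data. Distribution-free analyticity estimates, with dimension-dependent radii, appear in [8]. Chen et al. [9] use piecewise polynomial prediction to sample with $\widetilde O(\sqrt d)$ queries. Our main upper bounds involve no dimension, radius or Lipschitz constant, and they cover features other than the score.

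**Stochastic samplers.** The martingale property of the denoiser underlies the analysis of Benton et al. [10]. Our end-to-end bound combines the new comparison with the Girsanov argument of [11].

**Sources of the techniques.** The probability flow is the heat flow transport of Kim and Milman [12]. The evolution equation for posterior expectations is used by Klartag and Putterman [13]. Obtaining time regularity from monotonicity or convexity is a theme of Savaré's work on evolution equations [14], and testing against a time integral of the solution is a classical device [15]. Our lower bounds hide the decoding threshold of a code, an idea used for sampling by Xun and Price [16]. Sharpness of the threshold follows from the I-MMSE identity [17], as in work on all-or-nothing transitions [18].

## 3. Method

### 3.1. Samplers and Features

**Noising and sampling.** Let $X\sim\mu$, where $\mu$ is any probability measure on $\mathbb R^d$. The *noising process* is $X_t=X+B_t$, where $B$ is an independent Brownian motion. Write $p_t$ for its density. A schedule of the form $\alpha X+\sigma Z$ reduces to this one by rescaling, with $t=\sigma^2/\alpha^2$.

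For $\lambda\in[0,1]$, let $(x_t)_{t>0}$ be the process with marginals $p_t$ that solves

$$
dx_t=-\tfrac{1-\lambda}{2}\nabla\log p_t(x_t)\,dt+\sqrt\lambda\,dB_t. \tag{1}
$$

The *exact-score sampler* traverses this process from large $t$ to small $t$. In that direction its drift is $\frac{1+\lambda}{2}\nabla\log p_t$ and its diffusion coefficient is $\sqrt\lambda$ [19]. The case $\lambda=0$ is the probability flow ODE. The case $\lambda=1$ is the time reversal of noising. Throughout, $x_t$ denotes the sampler and $X_t$ the noising process.

**Features.** A *feature* is a jointly measurable family of maps $h_t:\mathbb R^d\to\mathbb R^F$ with $h_t\in L^2(p_t)$. No continuity is required. A *posterior feature* has the form

$$
h_t(x)=\mathbb E[f(X)\mid X_t=x],\qquad f\in L^2(\mu;\mathbb R^F).
$$

Examples include class probabilities and the best prediction of an embedding of the clean sample. The choice $f(y)=y$ gives the *denoiser*. We write $\operatorname{Var}f=\mathbb E|f(X)-\mathbb Ef(X)|^2$.

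For a posterior feature, set $V(t)=\mathbb E|h_t(X_t)|^2$. The Markov property gives $h_t(X_t)=\mathbb E[h_s(X_s)\mid X_t]$ for $s\le t$, so

$$
\mathbb E|h_s(X_s)-h_t(X_t)|^2=V(s)-V(t). \tag{2}
$$

### 3.2. From Noising to Sampling: A Comparison Principle

Think of $s$ as the current noise level and of $t>s$ as the level at which the cache was filled.

**Theorem 3.1 (Comparison principle).** *For every $\mu$, every $\lambda\in[0,1]$, every feature $h$ and all $0<s<T$,*

$$
\int_s^T\mathbb E|h_s(x_s)-h_t(x_t)|^2\,\frac{dt}{t}
\;\le\;2\int_s^T\mathbb E|h_s(X_s)-h_t(X_t)|^2\,\frac{dt}{t}. \tag{3}
$$

*If $h$ is a posterior feature, then*

$$
\int_s^T\mathbb E|h_s(x_s)-h_t(x_t)|^2\,\frac{dt}{t}
\;\le\;\int_s^T\big(V(s)-V(t)\big)\,\frac{dt}{t}. \tag{4}
$$

*Both inequalities remain true with any nonnegative nonincreasing weight in $t$. For $\lambda=0$, neither constant can be lowered.*

The right side of (3) can be estimated by adding noise to data, without running a sampler. The theorem says that any feature that is stable in this experiment can also be cached along the deterministic sampler.

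Equality of the marginals does not imply the theorem, because (3) concerns pairs of times. The proof writes the gap in (4) exactly as a sum of nonnegative terms, one of which is a quadratic form in the posterior covariance.

### 3.3. Spectral Approximation and Forecasting

**Chebyshev approximation.** Use the flow-matching time $\theta\in(0,1)$, for which $t=((1-\theta)/\theta)^2$. Expand the feature along the trajectory in the basis used by [1]:

$$
h_{t(\theta)}(x_{t(\theta)})=\sum_{m\ge0}c_m\,T_m(2\theta-1).
$$

The coefficients $c_m$ are random vectors.

**Theorem 3.2 (Spectral decay without analyticity).** *For every $\mu$, every $\lambda\in[0,1]$, every posterior feature and every $M\ge0$,*

$$
\sum_{m>M}\mathbb E|c_m|^2\le\frac{12\operatorname{Var}f}{M+1}.
$$

The left side is twice the mean squared truncation error under the Chebyshev probability measure. Thus a degree depending only on the target relative accuracy suffices over the whole trajectory.

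**Forecasting.** A forecaster must predict before it has seen the whole trajectory. Fix a window $[t_{\min},T]$ and let $W=\log(T/t_{\min})$. Measure progress by $q\in[0,1]$, with $t(q)=Te^{-Wq}$. Abbreviate $h(q)=h_{t(q)}(x_{t(q)})$. The *risk* of a prediction $\widehat h$ of a posterior feature is

$$
\mathcal R=\frac{1}{\mathbb E|f(X)|^2}\;\mathbb E\int_0^1|\widehat h(q)-h(q)|^2\,dq.
$$

As in the error analysis of [1], this measures prediction along a given trajectory. Predictions are not fed back into it.

> **Algorithm 1: Reuse on a shifted grid**
>
> 1. Draw $U$ uniformly from $[0,1]$, independently of the trajectory.
> 2. Evaluate the feature at $q_k=(k-1+U)/K$ for $k=1,\dots,K$.
> 3. At every $q$, output the latest cached value, or zero if there is none.

**Theorem 3.3 (Forecasting error).** *For every $\mu$, every $\lambda\in[0,1]$, every window and every posterior feature, Algorithm 1 has*

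$$
\mathcal R\le\frac1{2K}.
$$

*More generally, predict by a linear combination of the latest $P+1$ values on the same grid, with missing values set to zero. If the weights sum to one and have Euclidean norm at most $\Lambda$, then $\mathcal R\le\Lambda^2(P+1)^2/(2K)$.*

### 3.4. Analysis and Extensions

**Individual trajectories.** The preceding bounds average over the seed. For the denoiser, a bound also holds on each trajectory, including those started away from the data distribution. Let $\pi_{t,x}$ be the law of $X$ given $X_t=x$.

**Theorem 3.4 (Every seed).** *Suppose $|X|\le R$ almost surely. Let $x_t$ be any solution of the probability flow ODE on $[t_{\min},T]$, and set $I_*=\max_t\mathrm{KL}(\pi_{t,x_t}\|\mu)$. Apply Algorithm 1 to the denoiser, with progress measured linearly in $t^{-1/2}$. Its squared error, averaged over progress and $U$, is at most $(R^2+TI_*)/K$. Moreover,*

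$$
I_*\le\frac{2R\max(R,|x_T|)+R^2/2}{t_{\min}}.
$$

For data in $[-1,1]^d$ and a fixed window, the error per coordinate is therefore $O(1/K)$ for every starting point of norm $O(\sqrt d)$.

**Learned networks in closed loop.** Write a learned score as $A_t(x,h_t(x))$, where $h$ is the expensive body and $A$ is a cheap head. The body may be any feature. Assume that $A$ is measurable and Lipschitz in both arguments uniformly over the window, and that $A_t(0,0)$ is bounded. Let $\kappa_t$ be its Lipschitz constant in the second argument. With $\delta=W/K$, define

$$
e_t^2=\mathbb E|A_t(X_t,h_t(X_t))-\nabla\log p_t(X_t)|^2,
\qquad
\omega(t)=\frac1\delta\int_t^{te^\delta}\mathbb E|h_t(X_t)-h_r(X_r)|^2\frac{dr}{r}.
$$

Both quantities involve only noised data.

The *cached sampler* starts from $\mathcal N(0,t(q_1)I)$ at the first refresh time of Algorithm 1. At the $K$ refresh times it evaluates the body at its own current state. In between, it evolves in continuous time, using the head applied to its current state and the cached body as its score.

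**Theorem 3.5 (End-to-end error).** *Under these assumptions, for $\lambda\in(0,1]$, the output law $\widehat p$ of the cached sampler satisfies*

$$
\mathrm{KL}(p_{t_{\min}}\|\widehat p)\le\frac{e^\delta\,\mathbb E|X|^2}{2T}
+\frac1\lambda\int_{t_{\min}}^T\big(e_t^2+2\kappa_t^2\,\omega(t)\big)\,dt.
$$

This is our only closed-loop statement, and it gives no bound at $\lambda=0$.

## 4. Lower Bounds

We report no experiments. Instead, we show that the rates of Section 3.3 are attained by the denoiser itself, in polynomial dimension.

### 4.1. A Hard Family

For a random unit vector $\xi$ and an independent standard Gaussian $Z$, let

$$
Q(v)=\mathbb E\big|\mathbb E[\xi\mid\sqrt v\,\xi+Z]\big|^2.
$$

This function is nondecreasing and takes values in $[0,1]$. For data $a\xi$, the denoiser has $V(t)=a^2Q(a^2/t)$.

**Lemma 4.1 (Sharp threshold).** *For every $\beta\in(0,1)$ there are unit vectors $\xi_1,\dots,\xi_n$ in dimension $d=O(\beta^{-4})$ with the following properties. If $\xi$ is uniform on them, $v_c=2\log n$, and $\zeta$ is uniform on the unit sphere, then*

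$$
\int_0^\infty\big|Q(v)-\mathbf 1_{\{v>v_c\}}\big|\,dv\le\beta v_c,
\qquad
\mathbb E\max_j(\xi_j\cdot\zeta)^2\le\beta.
$$

### 4.2. Limits of Spectral Approximation

**Theorem 4.2 (The rate $1/M$ is optimal).** *For every $M\ge0$ there is a finitely supported distribution in dimension $O((M+1)^4)$ whose denoiser satisfies, for every $\lambda\in[0,1]$,*

$$
\sum_{m>M}\mathbb E|c_m|^2\ge\frac{\mathbb E|X|^2}{4000(M+1)}.
$$

In particular, geometric decay of the relative truncation error cannot hold uniformly over data distributions.

### 4.3. Limits of Forecasting

Let $\lambda=0$. For bounded data, the trajectory is determined by its *seed* $z=\lim_{t\to\infty}x_t/\sqrt t$, which is standard Gaussian.

A *$K$-evaluation forecaster with tolerance $\varepsilon$* knows the dimension, the window and the seed, but not $\mu$. It may use private randomness. It evaluates the feature along the trajectory at up to $K$ increasing values of $q$, each chosen using the earlier answers. An answer may be any vector within $\varepsilon(\mathbb E|f(X)|^2)^{1/2}$ of the true value. The prediction at $q$ may be any measurable function of the information available by then.

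This class includes reuse, Taylor extrapolation and Chebyshev ridge regression, with fixed or adaptive schedules.

**Theorem 4.3 (Minimax lower bound).** *Let $K\ge1$ and $\varepsilon,\gamma\in(0,1)$. There is a dimension $d\le C_WK^8\varepsilon^{-8}\gamma^{-4}$ in which every such forecaster has*

$$
\mathcal R\ge\frac{1-\gamma}{2(K+1)}
$$

*for the denoiser of some finitely supported distribution and some admissible answers. The constant $C_W$ depends only on $W$.*

By Theorem 3.3 and the triangle inequality, Algorithm 1 has risk at most $((2K)^{-1/2}+\varepsilon)^2$ at tolerance $\varepsilon$. Let $\mathcal R_K^*(\varepsilon)$ be the minimax risk over all dimensions, bounded data distributions and posterior features. Then

$$
\frac1{2K+2}\;\le\;\lim_{\varepsilon\downarrow0}\mathcal R_K^*(\varepsilon)\;\le\;\frac1{2K}.
$$

## 5. Conclusion

Along unguided exact-score samplers, a feature that is stable under noising is stable under sampling, after averaging over the age of the cache. Posterior features can therefore be cached on every data distribution at a dimension-free rate. Along the ODE, plain reuse is asymptotically minimax for them.

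These worst-case results do not contradict the gains measured in [1]. They show that an advantage of spectral forecasting over reuse requires additional structure in the data or the network. Guided sampling is outside our analysis.

## References

[1] J. Han, J. Shi, P. Li, H. Ye, Q. Guo, S. Ermon. Adaptive spectral feature forecasting for diffusion sampling acceleration. arXiv:2603.01623, 2026.

[2] P. Selvaraju et al. FORA: Fast-forward caching in diffusion transformer acceleration. arXiv:2407.01425, 2024.

[3] F. Liu et al. Timestep embedding tells: It's time to cache for video diffusion model. arXiv:2411.19108, 2024.

[4] J. Liu et al. From reusing to forecasting: Accelerating diffusion models with TaylorSeers. ICCV, 2025.

[5] X. Ye et al. From local mismatch to global impact: Optimizing cache reuse policy for efficient diffusion. arXiv:2608.13043, 2026.

[6] K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

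[7] A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

[8] Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.

[9] F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

[10] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[11] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

[13] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.

[14] G. Savaré. Weak solutions and maximal regularity for abstract evolution inequalities. *Adv. Math. Sci. Appl.*, 1996; Parabolic problems with mixed variable lateral conditions: An abstract approach. *J. Math. Pures Appl.*, 1997.

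[15] O. A. Ladyzhenskaya. *The Boundary Value Problems of Mathematical Physics.* Springer, 1985.

[16] Z. Xun, E. Price. Query lower bounds for diffusion sampling. Preprint, 2026.

[17] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[18] J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. NeurIPS, 2020.

[19] T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.

# Supplementary Material

## A. Proofs

### A.1. Proof of Theorem 3.1

Let $m_t(x)$ and $C_t(x)$ be the mean and covariance of $\pi_{t,x}$. Differentiating the Gaussian convolution gives

$$
\nabla\log p_t=\frac{m_t-x}{t},\qquad I+t\,\nabla^2\log p_t=\frac{C_t}{t}\succeq0. \tag{5}
$$

For a scalar function $g_s\in L^2(p_s)$ and $t\ge s$, put $g_t(x)=\mathbb E[g_s(X_s)\mid X_t=x]$. The main step is to prove

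$$
J:=\int_s^T\Big(\mathbb E[g_s(x_s)g_t(x_t)]-\mathbb E[g_t(x_t)^2]\Big)\frac{dt}{t}\ \ge\ 0. \tag{6}
$$

Conditional expectation is an $L^2$ contraction and $x_t\sim p_t$. Hence $J$ is continuous in $g_s\in L^2(p_s)$, and we may assume $g_s\in C_c^\infty$.

**Step 1: bounded data.** Suppose $\mu$ has bounded support. Then $m_t$ and all its spatial derivatives are bounded on $[s,T]\times\mathbb R^d$. The same holds for $g_t$, by the Brownian bridge formula

$$
g_t(x)=\int\mathbb E\,g_s\Big(w+\tfrac st(x-w)+\sqrt{s(t-s)/t}\;Z\Big)\,\pi_{t,x}(dw).
$$

Define the test function

$$
y_r(x)=\mathbb E\Big[\int_r^Tg_t(x_t)\frac{dt}{t}\ \Big|\ x_r=x\Big],\qquad s\le r\le T.
$$

The drift in (1) has bounded spatial derivatives of all positive orders, and the noise is additive. So $y$ and its spatial derivatives are bounded, and $y$ solves the backward Kolmogorov equation classically. The time derivatives used below grow at most linearly in $x$, while $p_r$ has Gaussian tails. This justifies the differentiations and integrations by parts that follow.

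At time $r$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p_r)$. Set

$$
L=\Delta+\nabla\log p_r\cdot\nabla,\qquad D=\partial_r-\tfrac12\nabla\log p_r\cdot\nabla.
$$

Integration by parts and $\partial_rp_r=\frac12\Delta p_r$ give

$$
\langle u,Lv\rangle=-\langle\nabla u,\nabla v\rangle,\qquad
\frac{d}{dr}\int u\,p_r=\int(Du)\,p_r.
$$

Both $g_rp_r$ and $p_r$ solve the heat equation, so $\partial_rg=\frac12\Delta g+\nabla\log p_r\cdot\nabla g$. This equation and the Kolmogorov equation for $y$ read

$$
Dg=\tfrac12Lg,\qquad Dy=-\tfrac\lambda2Ly-\frac gr,\qquad y_T=0. \tag{7}
$$

It follows that

$$
\frac{d}{dr}\langle g,y\rangle=\frac{1-\lambda}{2}\langle g,Ly\rangle-\frac{\|g\|^2}{r}.
$$

By the definition of $y$, we have $J=\langle g_s,y_s\rangle-\int_s^T\|g\|^2\,dr/r$. Integrating the last display therefore yields

$$
J=-\frac{1-\lambda}{2}\int_s^T\langle g,Ly\rangle\,dr. \tag{8}
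$$

Next use the commutation rule $D\nabla y=\nabla Dy+\frac12(\nabla^2\log p_r)\nabla y$. Together with (5) and (7), it gives

$$
\begin{aligned}
\frac{d}{dr}\big(r\|\nabla y\|^2\big)
&=\big\langle\nabla y,(I+r\nabla^2\log p_r)\nabla y\big\rangle-2r\langle Ly,Dy\rangle\\
&=\frac1r\langle\nabla y,C_r\nabla y\rangle+\lambda r\|Ly\|^2+2\langle g,Ly\rangle.
\end{aligned}
$$

Integrate from $s$ to $T$, use $y_T=0$, and substitute into (8):

$$
J=\frac{1-\lambda}{4}\left[s\|\nabla y_s\|^2+\int_s^T\Big(\frac1r\langle\nabla y,C_r\nabla y\rangle+\lambda r\|Ly\|^2\Big)dr\right]\ge0.
$$

**Step 2: arbitrary data.** Choose $R_0$ with $b_0:=\mu\{|w|\le R_0\}>0$. Jensen's inequality gives

$$
e^{|m_t(x)-x|^2/(2t)}\le\int e^{|w-x|^2/(2t)}\pi_{t,x}(dw)
=\Big(\int e^{-|w-x|^2/(2t)}\mu(dw)\Big)^{-1}
\le\frac{e^{(|x|+R_0)^2/(2t)}}{b_0}.
$$

So the drift in (1) is smooth with at most linear growth on $[s,T]$, and the process does not explode.

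Let $\mu^R$ be $\mu$ conditioned on the ball of radius $R$. Then $\mu^R\to\mu$ in total variation. Hence $p_t^R\to p_t$ uniformly on $[s,T]\times\mathbb R^d$, together with all spatial derivatives. Since $p_t$ is positive and continuous, the drifts and the functions $g_t^R$ converge locally uniformly. Also $|g_t^R|\le\sup|g_s|$.

Couple the states at time $s$ so that they agree with probability tending to one, and drive both processes by the same Brownian motion. Gronwall's inequality, applied up to the exit from a large ball, shows that $x^R\to x$ uniformly on $[s,T]$ in probability. Bounded convergence now gives (6) for $\mu$.

**Step 3: the two inequalities.** Apply (6) to each coordinate of $g_s=h_s$ and sum. Expanding the squares gives

$$
\mathbb E|g_s(x_s)-g_t(x_t)|^2
=\mathbb E|g_s(X_s)-g_t(X_t)|^2-2\Big(\mathbb E[g_s(x_s)\cdot g_t(x_t)]-\mathbb E|g_t(x_t)|^2\Big).
$$

Consequently,

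$$
\int_s^T\mathbb E|h_s(x_s)-g_t(x_t)|^2\frac{dt}t\le\int_s^T\mathbb E|h_s(X_s)-g_t(X_t)|^2\frac{dt}t. \tag{9}
$$

For a posterior feature, $g_t=h_t$, so (9) is (4).

For a general feature, use

$$
|h_s(x_s)-h_t(x_t)|^2\le2|h_s(x_s)-g_t(x_t)|^2+2|(g_t-h_t)(x_t)|^2.
$$

Bound the first term by (9). The expectation of the second depends only on $p_t$. Then (3) follows from the orthogonal decomposition

$$
\mathbb E|h_s(X_s)-h_t(X_t)|^2=\mathbb E|h_s(X_s)-g_t(X_t)|^2+\mathbb E|(g_t-h_t)(X_t)|^2.
$$

A nonnegative nonincreasing weight is, almost everywhere, a mixture of indicators of intervals $[s,T']$. This proves the weighted versions.

**Step 4: sharpness.** Take $\mu=\mathcal N(0,1)$ and $\lambda=0$, so that $x_t=\sqrt{1+t}\,z$. Let $H_k$ be the normalized Hermite polynomial, and put $b=((1+s)/(1+t))^{k/2}$.

For $f=H_k$, the two integrands in (4) are $(1+s)^{-k}(1-b)^2$ and $(1+s)^{-k}(1-b^2)$.

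For (3), take $h_s(x)=H_k(x/\sqrt{1+s})$ and $h_t(x)=-H_k(x/\sqrt{1+t})$ for $t>s$. The two expectations are $4$ and $2+2b$.

As $k\to\infty$, the ratios of the integrals tend to $1$ and $2$, respectively. ∎

### A.2. Proof of Theorem 3.2

Put $2\theta-1=\cos\varphi$. Then $t=\tan^4(\varphi/2)$ and $dt/t=4\,d\varphi/\sin\varphi$. Regard

$$
G(\varphi)=h_t(x_t)-\mathbb Ef(X)
$$

as an element of the Hilbert space of square-integrable random vectors. Extend $G$ evenly and $2\pi$-periodically. Let $v=\operatorname{Var}f$. On $(0,\pi)$, the function $V_0=\|G\|^2$ is nonincreasing, takes values in $[0,v]$, and has the same increments as $V$.

For $M=0$, Parseval's identity gives $\sum_{m\ge1}\mathbb E|c_m|^2\le2v$. Now let $M\ge1$ and $\eta=2/(M+1)\le1$.

Fix $\varphi\in[\eta,\pi-\eta)$. On $[\varphi,\varphi+\eta]$, define the nonincreasing weight

$$
w(\psi)=\max_{\psi\le\psi'\le\varphi+\eta}\sin\psi'.
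$$

Since $\sin\psi/\psi$ decreases and $\psi'\le2\psi$, we have $\sin\psi\le w(\psi)\le2\sin\psi$. The weighted form of (4) gives

$$
\int_0^\eta\|G(\varphi+u)-G(\varphi)\|^2du\le2\int_0^\eta\big(V_0(\varphi)-V_0(\varphi+u)\big)du.
$$

The integral of the right side over these $\varphi$ is at most $2\int_0^\eta uv\,du=\eta^2v$. The mirror images of these pairs of angles obey the same bound. For each $u$, the remaining base points on the circle have measure $4\eta$, and there the squared increment is at most $4v$. Therefore

$$
\int_0^\eta\!\int_{-\pi}^\pi\|G(\varphi+u)-G(\varphi)\|^2\,d\varphi\,du\le18\eta^2v.
$$

Parseval's identity says that

$$
\int_{-\pi}^\pi\|G(\varphi+u)-G(\varphi)\|^2d\varphi=2\pi\sum_{m\ge1}(1-\cos mu)\,\mathbb E|c_m|^2. \tag{10}
$$

For $m>M$, we have $\int_0^\eta(1-\cos mu)\,du\ge\eta-1/m\ge\eta/2$. Hence

$$
\sum_{m>M}\mathbb E|c_m|^2\le\frac{18\eta v}{\pi}\le\frac{12v}{M+1}.\qquad∎
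$$

### A.3. Proof of Theorem 3.3

Set $h(q)=0$ for $q<0$, and let $\overline V(q)=\mathbb E|h(q)|^2$. Extend the grid periodically to negative $q$. At a fixed $q$, the distance $A$ to the latest grid point is uniform on $[0,1/K]$ and independent of the trajectory.

The weights sum to one, so Cauchy–Schwarz gives

$$
|\widehat h(q)-h(q)|^2\le\Lambda^2\sum_{j=0}^P|h(q)-h(q-A-j/K)|^2.
$$

Taking expectations,

$$
\begin{aligned}
\mathbb E|\widehat h(q)-h(q)|^2
&\le\Lambda^2K\int_0^{(P+1)/K}\mathbb E|h(q)-h(q-u)|^2du\\
&\le\Lambda^2K\int_0^{(P+1)/K}\big(\overline V(q)-\overline V(q-u)\big)du.
\end{aligned}
$$

The second inequality uses (4) on the range $u\le q$. On the range $u>q$, the two integrands are equal. Finally,

$$
\int_0^1\big(\overline V(q)-\overline V(q-u)\big)dq=\int_{1-u}^1\overline V(q)\,dq\le u\,\mathbb E|f(X)|^2.
$$

Integrating in $u$ proves the bound. Algorithm 1 is the case $P=0$, $\Lambda=1$. ∎

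### A.4. Proof of Theorem 3.4

Put $\tau=t^{-1/2}\in[\tau_0,\tau_1]$ and $u_\tau=\tau x_t$. Along the trajectory, let $m_\tau$ be the posterior mean, $S_\tau$ the posterior expectation of $|X|^2$, and $I_\tau$ the relative entropy of the posterior with respect to $\mu$. The ODE becomes $du_\tau/d\tau=m_\tau$.

By the Gibbs variational principle,

$$
\Phi(\tau):=\frac1\tau\log\int e^{\tau u_\tau\cdot w-\tau^2|w|^2/2}\mu(dw)
=\max_\pi\Big\{u_\tau\cdot\mathbb E_\pi X-\frac\tau2\mathbb E_\pi|X|^2-\frac{\mathrm{KL}(\pi\|\mu)}\tau\Big\},
$$

and the posterior attains the maximum. Differentiation gives $\Phi'(\tau)=|m_\tau|^2-S_\tau/2+I_\tau/\tau^2$.

Fix $\tau$. The function $\Psi(r)=u_r\cdot m_\tau-rS_\tau/2-I_\tau/r$ lies below $\Phi(r)$, with equality at $r=\tau$. Hence $\int_b^\tau\Phi'\le\int_b^\tau\Psi'$ for $b\le\tau$. With $\Gamma_r=S_r-|m_r|^2\in[0,R^2]$, this rearranges to

$$
\int_b^\tau|m_r-m_\tau|^2dr\le\int_b^\tau\Big(\Gamma_r-\Gamma_\tau+\frac{2(I_\tau-I_r)}{r^2}\Big)dr. \tag{11}
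$$

For a fixed lag $A\le\tau_1-\tau_0$, we have

$$
\int_{\tau_0}^{\tau_1-A}(\Gamma_r-\Gamma_{r+A})\,dr\le AR^2,\qquad
\int_{\tau_0}^{\tau_1-A}\frac{I_{r+A}-I_r}{r^2}\,dr\le ATI_*.
$$

The first bound follows by telescoping. For the second, write the integral as that of $I_r$ against a signed density of total mass zero. Since $r^{-2}$ decreases, this density is negative only on $[\tau_0,\tau_0+A]$. Its positive mass is therefore at most $A\tau_0^{-2}=AT$.

Let $\eta=(\tau_1-\tau_0)/K$, and apply (11) with $b=\max(\tau_0,\tau-\eta)$. Divide by $\eta$ and average over $\tau$. The error after the first refresh is at most $(R^2+2TI_*)/(2K)$. The error before it is at most $R^2/(2K)$. Their sum is the stated bound.

During generation, $x_t$ moves toward a point in the ball of radius $R$, so $|x_t|\le\max(R,|x_T|)$. The posterior is the tilt of $\mu$ by $\exp((x_t\cdot w-|w|^2/2)/t)$. Its relative entropy is at most the oscillation of this exponent over the ball, which gives the bound on $I_*$. ∎

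### A.5. Proof of Theorem 3.5

We use the standard Girsanov bound (see [11, Section 5.2]). Consider two diffusions with the same starting point, diffusion coefficient $\sqrt\lambda$, and locally Lipschitz drifts $b,\widehat b$ of linear growth. The relative entropy of the first path law with respect to the second is at most $\frac1{2\lambda}\int\mathbb E|b-\widehat b|^2$, with expectation under the first.

Condition on $U$. Apply this bound between consecutive refresh times, where the cache is fixed, and add the results by the chain rule. Write $t_1=t(q_1)$, and let $t^+$ be the latest refresh level when the sampler is at level $t$. The divergence between the output laws is at most

$$
\mathrm{KL}\big(p_{t_1}\|\mathcal N(0,t_1I)\big)+\frac{(1+\lambda)^2}{8\lambda}\int_{t_{\min}}^{t_1}\mathbb E\big|\nabla\log p_t(x_t)-A_t(x_t,h_{t^+}(x_{t^+}))\big|^2dt.
$$

By convexity, the first term is at most $\mathbb E|X|^2/(2t_1)$, and $t_1\ge Te^{-\delta}$. The integrand is at most

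$$
2e_t^2+2\kappa_t^2\,\mathbb E|h_t(x_t)-h_{t^+}(x_{t^+})|^2.
$$

Restricted to the event $t\le t_1$, the law of $t^+$ is dominated by $dr/(\delta r)$ on $[t,te^\delta]$. By (3), the average over $U$ of the last expectation, restricted to this event, is at most $2\omega(t)$. Convexity of relative entropy and $(1+\lambda)^2\le4$ complete the proof. ∎

### A.6. Proof of Lemma 4.1

Let $n$ be large. Set $v_c=2\log n$, $\chi=v_c^{-1/2}$ and $d=\lceil2v_c^2\rceil$. Draw $n$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has $|\xi_i\cdot\xi_j|>\chi$ with probability at most $2e^{-d\chi^2/2}\le2/n^2$. A union bound gives a choice in which all pairs satisfy $|\xi_i\cdot\xi_j|\le\chi$. Fix such a choice.

Decode $Y=\sqrt v\,\xi+Z$ by maximizing $\xi_j\cdot Y$. Suppose $(1-\chi)\sqrt v=\sqrt{v_c}+2b$ with $b\ge0$. An error requires either $\xi\cdot Z\le-b$ or $\xi_j\cdot Z\ge\sqrt{v_c}+b$ for some $j$. Its probability is at most

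$$
e^{-b^2/2}+ne^{-(\sqrt{v_c}+b)^2/2}\le2e^{-b^2/2}.
$$

The minimum mean squared error $1-Q(v)$ is therefore at most $8e^{-b^2/2}$. It is always at most one, so

$$
\int_{v_c}^\infty(1-Q)\,dv\le\frac{v_c}{(1-\chi)^2}-v_c+\int_0^\infty8e^{-b^2/2}\,\frac{4(\sqrt{v_c}+2b)}{(1-\chi)^2}\,db=O(\sqrt{v_c}).
$$

The I-MMSE identity [17] states that $\frac d{dv}I(\xi;Y)=\frac12(1-Q(v))$. The mutual information increases from $0$ to $\log n$, so $\int_0^\infty(1-Q)\,dv=v_c$. Hence

$$
\int_0^{v_c}Q\,dv=\int_{v_c}^\infty(1-Q)\,dv=O(\sqrt{v_c}).
$$

The even moments of $\sqrt d\,\xi_j\cdot\zeta$ are bounded by those of a standard Gaussian. Thus $\mathbb Ee^{d(\xi_j\cdot\zeta)^2/4}\le\sqrt2$, and Jensen's inequality gives

$$
\mathbb E\max_j(\xi_j\cdot\zeta)^2\le\frac4d\log(\sqrt2\,n)=O(1/v_c).
$$

Taking $v_c$ of order $\beta^{-2}$, with a large enough constant, proves both claims. ∎

### A.7. Proof of Theorem 4.2

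Set $u=1/(48\pi(M+1))$ and $\beta=u/200$. Take $X=\sqrt{v_c}\,\xi$ with $\xi$ from Lemma 4.1. Divide the denoiser by $\sqrt{v_c}$, so that it becomes a posterior feature with $\mathbb E|f(X)|^2=1$.

In the notation of A.2, the $L^2$ norm of this uncentered feature is $N(\varphi)=Q(v)^{1/2}$, where $v=v_c/t(\varphi)$. Let $S(\varphi)=\mathbf 1_{\{|\varphi|<\pi/2\}}$, extended periodically. Then $|N-S|^2\le|Q(v)-\mathbf 1_{\{v>v_c\}}|$.

Consider $\varphi\in(0,\pi)$. Where $v\ge v_c/2$, we have $|d\varphi|\le|dv|/(2v_c)$, so this region contributes at most $\beta/2$ to $\int|N-S|^2$. Where $v<v_c/2$, monotonicity and Lemma 4.1 give $Q(v)\le2\beta$, so this region contributes at most $\pi\beta$. Therefore $\int_{-\pi}^\pi|N-S|^2\le8\beta$.

Since $\int_{-\pi}^\pi|S(\varphi+u)-S(\varphi)|^2d\varphi=2u$, the triangle inequality yields

$$
\int_{-\pi}^\pi\|G(\varphi+u)-G(\varphi)\|^2d\varphi
\ge\int_{-\pi}^\pi|N(\varphi+u)-N(\varphi)|^2d\varphi
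\ge\big(\sqrt{2u}-2\sqrt{8\beta}\big)^2\ge u.
$$

Let $E_j=\sum_{m>j}\mathbb E|c_m|^2$. Theorem 3.2 gives

$$
\sum_{m\le M}m^2\,\mathbb E|c_m|^2\le\sum_{j=0}^{M-1}(2j+1)E_j\le24M.
$$

In (10), bound $1-\cos mu$ by $m^2u^2/2$ for $m\le M$ and by $2$ otherwise. This gives

$$
u\le24\pi Mu^2+4\pi E_M\le u/2+4\pi E_M.
$$

Hence $E_M\ge u/(8\pi)\ge1/(4000(M+1))$. ∎

### A.8. Proof of Theorem 4.3

**A random instance.** Take $\xi$ from Lemma 4.1, with $\beta$ to be chosen. Independently draw a Haar orthogonal matrix $O$, a uniform $q_*\in[0,1]$ and a standard Gaussian seed $z$. Let $\mu$ be the law of $aO\xi$, where $a^2=v_c\,t(q_*)$.

In the variables of A.4, the ODE is smooth up to $\tau=0$, where its value is $z$. By scaling and rotation, the denoiser along the trajectory is

$$
h(q)=aO\,\mathsf m\big(v_ce^{W(q-q_*)},O^\top z\big). \tag{12}
$$

Here $\mathsf m(v,z)$ is the denoiser for the data $\xi$ at noise variance $1/v$, along the trajectory with seed $z$. It lies in the convex hull of the $\xi_j$, and $\mathbb E|\mathsf m(v,z)|^2=Q(v)$.

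Answer an evaluation with $0$ if $|h(q)|\le\varepsilon a$, and with $h(q)$ otherwise. These answers are admissible.

**The null run.** Run the forecaster with all answers replaced by zero. This produces times $q_1\le\dots\le q_K$, padded with ones if necessary, and a prediction $\widehat h^0$. They depend only on $z$ and the private randomness, so they are independent of $(O,q_*)$.

Set $q_0=0$ and $q_{K+1}=1$. Let $q^+$ be the first $q_k$ larger than $q_*$. Then

$$
\mathbb E(q^+-q_*)=\frac12\,\mathbb E\sum_{k=0}^K(q_{k+1}-q_k)^2\ge\frac1{2(K+1)}. \tag{13}
$$

Let $\mathcal E$ be the event that $|h(q_k)|\le\varepsilon a$ for all $k\in\{1,\dots,K\}$ with $q_k\le q_*$. On $\mathcal E$, induction on $k$ shows that the real run agrees with the null run on $[0,q^+)$.

To bound the probability that $\mathcal E$ fails, use Markov's inequality and (12). For each $k$, integrate first over $q_*$ with all other randomness fixed. This gives

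$$
\mathbb P(\mathcal E^c)\le\frac K{\varepsilon^2W}\int_{v_ce^{-W}}^{v_c}Q(v)\frac{dv}v\le\frac{Ke^W\beta}{\varepsilon^2W}. \tag{14}
$$

**The error after the threshold.** Let $e(q)$ be the unit vector in the direction of $\widehat h^0(q)$, or a fixed unit vector if that prediction is zero. Then

$$
|h(q)-\widehat h^0(q)|^2\ge|h(q)|^2-(h(q)\cdot e(q))^2.
$$

The vector $O^\top e(q)$ is uniform on the sphere. Lemma 4.1 and (12) therefore give

$$
\mathbb E\,\frac{(h(q)\cdot e(q))^2}{a^2}\le\beta,
\qquad
\mathbb E\int_{q_*}^1\Big(1-\frac{|h(q)|^2}{a^2}\Big)dq\le\frac1W\int_{v_c}^\infty(1-Q(v))\frac{dv}v\le\frac\beta W. \tag{15}
$$

For $q\in[q_*,q^+)$, whether or not $\mathcal E$ holds,

$$
\frac{|h(q)-\widehat h(q)|^2}{a^2}\ge1-\mathbf 1_{\mathcal E^c}-\Big(1-\frac{|h(q)|^2}{a^2}\Big)-\frac{(h(q)\cdot e(q))^2}{a^2}.
$$

Integrate over this interval and apply (13)–(15). The risk, averaged over $(O,q_*)$, is at least

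$$
\frac1{2(K+1)}-\beta\Big(\frac{Ke^W}{\varepsilon^2W}+\frac1W+1\Big).
$$

Choose $\beta=c_W\gamma\varepsilon^2/K^2$ with $c_W$ small enough. The averaged risk is then at least $(1-\gamma)/(2(K+1))$, so some fixed $(O,q_*)$ has at least this risk. The dimension is $O(\beta^{-4})\le C_WK^8\varepsilon^{-8}\gamma^{-4}$. ∎
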